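# Aggregation and Logical Variables: The Exact Cost of Relational Logistic Regression in Markov Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many logical variables per formula a Markov logic network needs in order to represent relational logistic regression exactly, at every population size, when auxiliary predicates are allowed. First we show that every relational logistic regression network is a marginal of a Markov logic network, and that finite weights are enough. Second we prove that, for a single parent and log-odds that are a polynomial of degree $d$ in its counts, the least number of logical variables is exactly $\max(3,d+1)$. In particular, ordinary logistic aggregation of independent parents can be represented with three logical variables and cannot be represented with two. Third we show that, for several parents and linear log-odds, the least number is $\max(3,\rho+1)$, where $\rho$ is the dimension over the rationals of the span of the differences between the weights.

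## 1 Introduction

A relational model has to serve every population with one set of formulae and weights. Whether one relational language can express another is therefore a question about infinitely many distributions at once.

Poole et al. [2012] asked this question for a proposition $Q$ that aggregates independent parents $R(x)$. Their main result is that a Markov logic network (MLN) over $Q$ and $R$, with at most one logical variable per formula, can represent such a model on two or more individuals only when all of the random variables are independent. An MLN might escape this result in several ways:

- Its formulae can have more logical variables, and so link the parents directly.
- It can use quantifiers and hard constraints, and so express global properties of a world.
- It can use auxiliary predicates, which are summed out. Natarajan et al. [2010] use these to encode combining rules.

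The closest earlier work is that of Buchman and Poole [2015]. They studied when an aggregator can be added to a model without changing the distribution of its parents. They obtained negative results for several classes of MLNs, including one for relational logistic regression (RLR). Koponen [2025] showed that quantifier-free MLNs and lifted Bayesian networks over the same vocabulary are incomparable. As far as we know, earlier work does not decide whether RLR can be represented when auxiliary predicates are unrestricted, or how many logical variables this would take.

We answer both questions with all three options available. Our main result, Proposition 10, is that **an RLR aggregator of degree $d$ that depends on its parents needs exactly $\max(3,d+1)$ logical variables**. The lower bound is unconditional. It holds for arbitrary real weights, quantifiers, hard constraints and auxiliary predicates of any arity.

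We begin with the constructions, in which a hidden ordering of the individuals cancels the aggregator's effect on its parents. We then show that any such cancellation forces the partition function to have many divisors, and derive the matching lower bounds. Finally we treat several parents.

## 2 Basic Definitions

There is a single **population** of $n\ge1$ individuals. Formulae are first-order, with equality and without constants or function symbols. Predicates may have any arity, including zero. A **grounding** of a formula substitutes individuals, not necessarily distinct, for its free variables.

An **MLN** [Richardson and Domingos, 2006] is a finite set of formulae, each of which is either **hard** or has a real weight $\alpha$. We call $e^\alpha$ the **potential** of the formula. A world that falsifies a grounding of a hard formula has weight $0$. The weight of any other world is the product of the potentials of all true groundings of the weighted formulae. Probabilities are obtained by dividing by the total weight $Z_n$, the **partition function**.

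In a **$k$-variable MLN**, each formula is written with at most $k$ variable names, free or bound. A name may be quantified more than once.

**Definition 1.** Let $f(s,t)=\sum_{a,b}w_{ab}s^at^b$ be a real polynomial of total degree $d$, and let $0<p<1$. In the directed model $\mathcal D(f,p)$, the instances of $R(x)$ are independent, each is true with probability $p$, and

$$P(q\mid R)=\operatorname{sigmoid}\big(f(s,n-s)\big).$$

Here $q$ means that $Q$ is true, $s$ is the number of individuals for which $R$ is true, and $\operatorname{sigmoid}(y)=e^y/(1+e^y)$. We call $f$ **dependent** if it is not a function of $s+t$ alone.

The relational logistic function of Poole et al. [2012] is the case $f=w_0+w_1s+w_2t$, which is dependent when $w_1\ne w_2$. Higher degrees were studied by Kazemi et al. [2014].

**Definition 2.** An MLN **represents** a directed model if, for every $n$, its marginal on the predicates of that model is the distribution of that model. Its other predicates are **auxiliary**.

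Our constructions work for every $n$. Our lower bounds use agreement only for sufficiently large $n$.

## 3 Representing Aggregators in Markov Logic

An MLN can easily give $Q$ the right conditional distribution. The difficulty is that summing out $Q$ leaves a factor $1+e^{f(s,n-s)}$ on the parents. We remove this dependence on $s$ by supplying the corresponding factor for every count other than $s$.

Cancelling a factor with extra hidden variables is an old device, as in the complementary priors of Hinton et al. [2006]. A hidden linear order was used in three-variable model counting by Beame et al. [2015].

### 3.1 Cancelling the Side Effect

Let $X$ be a subset of a finite linearly ordered set $\Omega$, and let $*$ be an extra symbol. Define $X^*=X$ and, for $z\in\Omega$,

$$X^z=\begin{cases}\{y\in X: y<z\}&\text{if } z\in X,\\ X\cup\{y:y\le z\}&\text{if } z\notin X.\end{cases}$$

**Proposition 1.** *The map $z\mapsto|X^z|$ is a bijection from $\Omega\cup\{*\}$ to $\{0,\dots,|\Omega|\}$.*

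*Proof.* The $i$th member of $X$ goes to $i-1$, the symbol $*$ goes to $|X|$, and the $i$th non-member goes to $|X|+i$. □

The **order axioms** for an auxiliary predicate $<$ are the hard formulae

$$\neg(x<x),\qquad x=y\vee x<y\vee y<x,\qquad (x<y\wedge y<z)\to x<z.$$

Under these axioms, $y\in R^z$ is expressed by

$$C(z,y)\;\equiv\;\big(R(z)\wedge R(y)\wedge y<z\big)\vee\big(\neg R(z)\wedge(R(y)\vee\neg(z<y))\big).$$

**Example 1.** Let $f=w_0+w_1s+w_2t$. Take the order axioms, an auxiliary predicate $H$, and these weighted formulae:

$$\begin{array}{ll@{\qquad}ll}
\log p& R(x)&\log(1-p)&\neg R(x)\\
w_0&Q&w_0&H(z)\\
w_1&Q\wedge R(y)&w_1&H(z)\wedge C(z,y)\\
w_2&Q\wedge\neg R(y)&w_2&H(z)\wedge\neg C(z,y)
\end{array}$$

Each $H(z)$ is a copy of $Q$ that sees $R^z$ in place of $R$. By Proposition 1, the $n$ copies see each count other than $s$ exactly once. An assignment to $R$, together with $q$, therefore has total weight

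$$n!\,p^s(1-p)^{n-s}\,e^{f(s,n-s)}\prod_{j\ne s}\big(1+e^{f(j,n-j)}\big).$$

For $\neg q$ the factor $e^{f(s,n-s)}$ is absent. Dividing by $Z_n=n!\prod_{j=0}^n(1+e^{f(j,n-j)})$ gives exactly $\mathcal D(f,p)$.

The same construction applies to any conditional distribution that an MLN can define.

**Proposition 2.** *Let $\mathcal M$ be a $k$-variable MLN whose predicates include $Q$ and $R$, and in which every assignment to $R$ has positive total weight. Let $0<p<1$. Then a $\max(3,k+1)$-variable MLN represents the directed model with independent priors $p$ and conditional distribution $P_{\mathcal M}(Q\mid R)$. It is quantifier-free if $\mathcal M$ is.*

*Proof.* Take $\mathcal M$, the order axioms, the two prior formulae of Example 1, and the following copy of $\mathcal M$. Choose a new variable $z$. Replace each predicate other than $R$ and equality by a new predicate with $z$ as an extra argument. Replace each atom $R(y)$, whatever its variable, by $C(z,y)$. Conjoin $z=z$ to each formula, so that $z$ is free in it.

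Fix $n$. By exchangeability, the total weight in $\mathcal M$ of an assignment to $R$ is a function $V(s)>0$ of its count. Once $R$ and the order are fixed, the groundings of the copy for different $z$ share no remaining atoms. Summing out those for $z$ gives $V(|R^z|)$. By Proposition 1, an assignment to $Q$ and $R$ has total weight

$$n!\,p^s(1-p)^{n-s}\,V(s)P_{\mathcal M}(Q\mid R)\prod_{j\ne s}V(j).$$

This is the required probability times $n!\prod_{j=0}^nV(j)$, which depends only on $n$. □

### 3.2 Networks of Aggregators

Consider a directed model whose predicates are listed in order. For a predicate $Q(\bar x)$, a **count of width $m$** is given by quantifier-free formulae $\varphi_1(\bar x,\bar y),\dots,\varphi_c(\bar x,\bar y)$ over earlier predicates, where $\bar y$ has length $m$. It is the size of the set

$$X(\bar x)=\{(\bar y,\kappa):\varphi_\kappa(\bar x,\bar y)\}\subseteq\Omega=\{1,\dots,n\}^m\times\{1,\dots,c\}.$$

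Suppose that, given the earlier predicates, the instances of each $Q$ are independent, with

$$P(q(\bar x)\mid\text{earlier predicates})=\operatorname{sigmoid}\Big(w_0+wn+\sum_{l=1}^{\rho}\theta_l|X_l(\bar x)|\Big),\tag{1}$$

where the counts have widths $m_1,\dots,m_\rho$. Every RLR network [Kazemi et al., 2014] over one population and without constants has this form.

**Proposition 3.** *Every such model is represented by a quantifier-free MLN whose only hard formulae are the order axioms. The weighted formulae introduced for $Q(\bar x)$ have at most $|\bar x|+\sum_l m_l+\max(1,m_1,\dots,m_\rho)$ variables.*

*Proof.* Order each $\Omega_l$ lexicographically using $<$. For each $\bar x$ we introduce one Boolean random variable $H(\bar x,z)$ for every $z\in\prod_l(\Omega_l\cup\{*\})$. The variable for $z=(*,\dots,*)$ is $Q(\bar x)$ itself, and the others are auxiliary.

This takes finitely many predicates, one for each way of choosing $*$ or a label $\kappa$ in every coordinate. Each has at most $|\bar x|+\sum_lm_l$ arguments. For each of these predicates add:

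- $H(\bar x,z)$, with weight $w_0$;
- $H(\bar x,z)\wedge y=y$, with weight $w$;
- $H(\bar x,z)\wedge[(\bar y,\kappa)\in X_l(\bar x)^{z_l}]$, with weight $\theta_l$, for each $l$ and each label $\kappa$.

The bracket is a quantifier-free formula over $<$ and the earlier predicates. We pad it with equalities so that all of $\bar y$ occurs in it.

Given the order and the earlier predicates, $H(\bar x,z)$ contributes $1$ when false and $\exp(w_0+wn+\sum_l\theta_l|X_l(\bar x)^{z_l}|)$ when true. By Proposition 1, summing out the auxiliary variables for $\bar x$ leaves the conditional probability of the value of $Q(\bar x)$ under (1), multiplied by

$$\prod_{j_1=0}^{|\Omega_1|}\cdots\prod_{j_\rho=0}^{|\Omega_\rho|}\Big(1+e^{w_0+wn+\sum_l\theta_lj_l}\Big).$$

This number depends only on $n$. The auxiliary predicates for $Q$ occur in no other formulae. Multiplying over all $Q$ and $\bar x$, and summing over the $n!$ orders, gives the directed model up to a constant. □

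### 3.3 Finite Weights

The hard formulae can be removed exactly, at the price of quantifiers. With finite weights, the worlds that violate the order axioms contribute some unwanted weight. We make room for it by using the fact that there are as many permutations as linear orders, and that one permutation, the identity, is definable.

**Proposition 4.** *Let $k\ge3$, and consider a $k$-variable MLN whose only hard formulae are the order axioms. Suppose it has auxiliary predicates $H_1,\dots,H_r$ of arity at most $k$, and that every weighted formula mentioning $<$ or some $H_i$ has an $H_i$-atom as a conjunct. Then a $k$-variable MLN with no hard formulae has the same marginal on the remaining predicates.*

*Proof.* Rename $<$ as $L$. Fix an assignment to the remaining predicates. Let $G(L,H)$ be the factor contributed by the formulae that have an $H_i$-atom as a conjunct. It equals $1$ when every $H_i$ is empty. Summing out $L$ and $H$ in the given MLN produces

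$$T=n!+\sum_{L\text{ a linear order}}\ \sum_{H\text{ not all empty}}G(L,H).$$

Let $E$ be the sentence saying that one of the following holds:

- $L$ is a strict linear order and some $H_i$ is nonempty;
- $L$ is the graph of a permutation other than the identity, and every $H_i$ is empty.

This sentence can be written with $k$ variables. There are $n!-1$ permutations other than the identity, so the sum of $G$ over the assignments satisfying $E$ is $T-1$.

Introduce an auxiliary proposition $B$. Delete the hard formulae, and conjoin $B\wedge E$ to every formula that has an $H_i$-atom as a conjunct. Add $\neg E$ with weight $-\log2$. For each of $L,H_1,\dots,H_r$, of arity $a$ say, add

$$\neg(B\wedge E)\wedge x_1=x_1\wedge\dots\wedge x_a=x_a$$

with weight $-\log 2$.

The assignments satisfying $B\wedge E$ contribute $T-1$. Let $\nu$ be the number of ground atoms of $L,H_1,\dots,H_r$. For each of the $2^\nu$ assignments to these atoms, the values of $B$ that falsify $B\wedge E$ contribute $2^{-\nu}$ in total. Indeed, if $E$ holds there is one such value, and otherwise there are two, each with its weight halved. The new sum is therefore $(T-1)+1=T$. □

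Proposition 4 applies to Example 1 and to every MLN constructed in Proposition 3.

## 4 Limits on Representation

We now show that every representation must contain something like the product in Example 1. Throughout the lower bounds we take $k\ge2$, since an MLN with fewer variables is also a two-variable MLN.

A $k$-variable formula cannot refer to a ground atom that contains more than $k$ distinct individuals. Such atoms multiply all marginal weights by the same constant, so we omit them. This leaves $O(n^k)$ ground atoms.

The **numbers** of a representation are the potentials of the MLN, the values $e^w$ for the weights $w$ of the aggregator, and $p$ and $1-p$ for each prior. They are all positive. Let $\mathcal A\subset\mathbb R$ be the ring generated by the numbers and their inverses.

Suppose an assignment to the parents has prior probability $\pi$ and gives $q$ the odds $u$. Let $W\in\mathcal A$ be the total weight in the MLN of this assignment together with $\neg q$. Then $W/Z_n=\pi/(1+u)$, and $\pi$ is a unit of $\mathcal A$. Hence

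$$1+u\ \text{ divides }\ Z_n\ \text{ in }\mathcal A.\tag{2}$$

### 4.1 Two Logical Variables

We show that the partition functions of a two-variable MLN cannot keep acquiring new prime divisors. The proof starts from the normal form used in lifted inference [Van den Broeck, 2011; Van den Broeck et al., 2014], which we rederive. It then counts orbits modulo a prime, in the spirit of Blatter and Specker [1984].

**Proposition 5.** *Consider a two-variable MLN with $Z_n>0$ for all large $n$, and a finitely generated ring $\mathcal A\subset\mathbb R$. There are an integer $n_0\ge1$ and a finitely generated ring $\mathcal B\subset\mathbb R$, containing $\mathcal A$ and every $Z_n$, with the following property. For every maximal ideal $\mathfrak m$ of $\mathcal B$, the field $F=\mathcal B/\mathfrak m$ is finite, and $Z_n\notin\mathfrak m$ for infinitely many $n\equiv n_0\pmod{|F|-1}$.*

*Proof.* We first remove the quantifiers, writing $\forall$ as $\neg\exists\neg$. Take a subformula $\exists y\,\psi$ with $\psi$ quantifier-free. Let $D$ and $S$ be atoms of new predicates whose arguments are the free variables of this subformula. Replace the subformula by $D$, add the hard formulae $\psi\to(D\wedge S)$ and $D\vee S$, and give $\neg S$ the potential $-1$.

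Where $\exists y\,\psi$ is true, $D$ and $S$ are both forced to be true. Where it is false, the two cases with $D$ true cancel, leaving $D$ false and $S$ true. So $Z_n$ is unchanged. Repeating this step leaves quantifier-free formulae in two variables.

Let $\eta$ range over the assignments to the atoms of arity zero. The **type** of an individual is the assignment to the atoms that mention that individual and no other. Let $T$ be the finite set of types. Given $\eta$ and the types, the atoms for different pairs of individuals can be summed out separately. This gives

$$Z_n=\sum_\eta\gamma_\eta\sum_{\tau\in T^n}\ \prod_{i}b_\eta(\tau_i)\prod_{i<j}r_\eta(\tau_i,\tau_j),\tag{3}$$

where the real numbers $\gamma_\eta$, $b_\eta(\cdot)$ and $r_\eta(\cdot,\cdot)$ do not depend on $n$, and $r_\eta$ is symmetric.

Call a type $\sigma$ **rare** for $\eta$ if $r_\eta(\sigma,\sigma)=0$. A nonzero term of (3) uses each rare type at most once.

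Fix $n_0>|T|$ with $Z_{n_0}>0$. For $0\le a\le n_0$, let $Y(a)$ be the part of the sum for $Z_{n_0}$ in which none of the individuals $a+1,\dots,n_0$ has a rare type. By symmetry,

$$Y(a)=\sum_{\kappa=0}^{|T|}\binom a\kappa Y_\kappa,$$

where $Y_\kappa$ is the part in which the individuals of rare type are exactly $1,\dots,\kappa$. This is a polynomial in $a$ of degree at most $|T|$, and $Y(n_0)=Z_{n_0}\ne0$. We can therefore fix $a\le|T|$ with $Y(a)\ne0$.

Let $\mathcal B$ be generated by $\mathcal A$, all the constants in (3), and the inverses of $2$, of $Y(a)$ and of the nonzero $r_\eta(\sigma,\sigma)$. A field that is finitely generated as a ring is finite, so $F$ is finite. Its order is odd because $2$ is a unit.

Let $N$ be any positive power of $|F|^2$, and put

$$n=a+(n_0-a)N\equiv n_0\pmod{|F|-1}.$$

Divide the population into $a$ single individuals and $n_0-a$ blocks of size $N$. Rotating the blocks independently gives an action of $(\mathbb Z/N)^{n_0-a}$ that preserves the terms of (3). Every orbit of size greater than one has size divisible by the characteristic of $F$. Modulo $\mathfrak m$, only the $\tau$ that are constant on each block remain.

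In $F$ we have $y^N=y$ for all $y$. We also have $y^{N(N-1)/2}=1$ for $y\neq0$, since $|F|-1$ divides $(N-1)/2$. A block of type $\sigma$ contributes

$$b_\eta(\sigma)^N\,r_\eta(\sigma,\sigma)^{N(N-1)/2}.$$

This is $0$ if $\sigma$ is rare, and is congruent to $b_\eta(\sigma)$ otherwise. The factor between any two of the $n_0$ parts is a value of $r_\eta$ raised to the power $1$, $N$ or $N^2$, and so is congruent to that value.

Thus each block behaves as one individual whose type is not rare, and $Z_n\equiv Y(a)\pmod{\mathfrak m}$. As $Y(a)$ is a unit, $Z_n\notin\mathfrak m$. Since $a<n_0$, the choices of $N$ give infinitely many $n$. □

We use the following theorem of Lang [1960]: in a finitely generated integral domain of characteristic zero, the equation $y+y'=1$ has only finitely many solutions in units.

**Proposition 6.** *If $f=w_0+w_1s+w_2t$ with $w_1\ne w_2$, then no two-variable MLN represents $\mathcal D(f,p)$.*

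*Proof.* Suppose one does, and take $n_0$ and $\mathcal B$ from Proposition 5. Put $c=e^{w_0}$, $b=e^{w_2}$ and $\lambda=e^{w_1-w_2}$. The numbers $-cb^{n_0}\lambda^s$, for $s\ge0$, are distinct units of $\mathcal B$. By Lang's theorem, $1+cb^{n_0}\lambda^s$ is a non-unit for some $s$. It then lies in a maximal ideal $\mathfrak m$.

For every $n\equiv n_0\pmod{|F|-1}$ we have $b^n\equiv b^{n_0}$, and so $1+cb^n\lambda^s\in\mathfrak m$. For large $n$ this number divides $Z_n$, by (2). Hence $Z_n\in\mathfrak m$ for all large $n$ in this residue class, contradicting Proposition 5. □

### 4.2 The Size of the Partition Function

For more variables we compare two sizes. The partition function of a $k$-variable MLN has $O(n^k)$ digits, while the divisors in (2) together need more. For arbitrary real weights, we measure size by heights. We first arrange that the numbers are algebraic.

**Proposition 7.** *Given a representation of an RLR model, there is a representation with the same formulae whose numbers are algebraic and arbitrarily close to the original ones. Numbers that were already algebraic are unchanged.*

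*Proof.* After denominators are cleared, the statement that the MLN represents the model is a family of polynomial identities in the numbers, with integer coefficients. We include the identities $p+(1-p)=1$.

The ideal of all rational polynomials vanishing at the vector of numbers is finitely generated. Its generators have a common real zero in any open box with rational corners around that vector. By the transfer principle for real closed fields [Tarski, 1951], they have a common real algebraic zero in the box.

Choose the box so small that all its coordinates are positive, and so that it isolates each algebraic number from the other roots of its minimal polynomial. Those numbers are then unchanged. The same worlds have positive weight, so $Z_n$ is still positive, and all the identities still hold. □

We now recall the facts about heights that we need [Bombieri and Gubler, 2006, Chapter 1]. Let $K$ be a number field, or a function field in one variable over a field $K_0$ of characteristic zero. Its places $v$ have absolute values $|\cdot|_v$ and weights $c_v>0$ that satisfy the product formula. At an archimedean place, $|\cdot|_v$ is the usual absolute value under a complex embedding. The archimedean places have total weight at most $1$. Let $\epsilon_v$ be $1$ at these places and $0$ at the others.

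For $y\in K\setminus\{0\}$, write $\ell_v(y)=\log^+(1/|y|_v)$, where $\log^+=\max(0,\log)$. The **height** of $y$ is

$$h(y)=\sum_vc_v\log^+|y|_v=\sum_vc_v\,\ell_v(y).$$

It has these properties:

- $h(yy')\le h(y)+h(y')$, and $h(y^j)=|j|\,h(y)$ for integers $j$.
- $|h(1\pm y)-h(y)|\le\log2$.
- $h(y)>0$ if $K$ is a number field and $y$ is not a root of unity, or if $K$ is a function field and $y$ is transcendental over $K_0$.

Suppose $K$ contains the numbers of a $k$-variable representation. The partition function is a sum of $2^{O(n^k)}$ monomials, in which each potential has exponent at most $n^k$. So

$$\log^+|Z_n|_v\le n^k\sum_\lambda\log^+|\lambda|_v+\epsilon_v\,O(n^k),$$

where $\lambda$ ranges over the potentials. Summing over places gives

$$h(Z_n)=O(n^k).\tag{4}$$

Let $S$ be the finite set of places that are archimedean or at which some number has absolute value other than $1$. Outside $S$, every element of $\mathcal A$ has absolute value at most $1$. Thus (2) gives $|Z_n|_v\le|1+u|_v$ for $v\notin S$.

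The next proposition bounds the overlap between the divisors. It rests on the observation that a common divisor of $1+u$ and $1+u'$ divides $u/u'-1$.

**Proposition 8.** *Let $U\subset K\setminus\{0,-1\}$ be finite and nonempty, let $z\in K\setminus\{0\}$, and let $g,\mu\ge1$ be integers. Suppose that $|z|_v\le|1+u|_v^{\,g}$ for all $u\in U$ and $v\notin S$. For $\mu<j\le|U|$, let $D_j\subset K\setminus\{0,1\}$ be a finite set such that any $j$ distinct elements of $U$ include two whose ratio lies in $D_j$. Then*

$$\sum_{u\in U}h(1+u)\le\mu\Big(\frac{h(z)}g+|S|\max_{u\in U}h(1+u)\Big)+\sum_{j=\mu+1}^{|U|}\ \sum_{\delta\in D_j}\big(h(\delta)+3\big).$$

*Proof.* For distinct $u,u'\in U$ and every place $v$, we claim that

$$\min\big(\ell_v(1+u),\ell_v(1+u')\big)\le\ell_v(u/u'-1)+\epsilon_v\log4.\tag{5}$$

Put $\beta=\max(|1+u|_v,|1+u'|_v)$, so that the left side is $\log^+(1/\beta)$. At a non-archimedean place, (5) is trivial unless $\beta<1$. In that case $|u'|_v=1$ and $|u/u'-1|_v\le\beta$. At an archimedean place, (5) is trivial unless $\beta<1/4$. In that case $|u'|_v>3/4$ and $|u/u'-1|_v\le4\beta$. This proves the claim.

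At each place, list the values $\ell_v(1+u)$, for $u\in U$, in non-increasing order. The first value is at most $\ell_v(z)/g$ if $v\notin S$. If $v\in S$, then $c_v$ times the first value is at most $\max_uh(1+u)$. Summed over places with weights $c_v$, the first $\mu$ positions therefore contribute at most the first term of the bound.

For $j>\mu$, two of the first $j$ elements have their ratio in $D_j$. By (5), the $j$th value is at most $\sum_{\delta\in D_j}(\ell_v(\delta-1)+\epsilon_v\log4)$. Summing over places, and using $h(\delta-1)+\log4\le h(\delta)+3$, gives the second term. □

### 4.3 Dependence on the Degree

**Proposition 9.** *If $f$ is dependent and has degree $d$, and a $k$-variable MLN represents $\mathcal D(f,p)$, then $k\ge d+1$.*

*Proof.* Dependence means that $f'=\partial_sf-\partial_tf$ is not the zero polynomial. A small perturbation of the nonzero coefficients of $f$ preserves both this property and the degree. A zero coefficient corresponds to the algebraic number $1$. So, by Proposition 7, we may assume that all the numbers lie in a number field $K$.

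Choose positive integers $\sigma,\tau$ at which the leading homogeneous parts of $f$ and of $f'$ are both nonzero. Let $f_d$ be the leading part of $f$, and put $\xi=\exp f_d(\sigma,\tau)\in K$. This is a positive real other than $1$, so $h(\xi)>0$.

Fix an integer $J\ge2$. For large $N$, put $n=(\sigma+\tau)N$ and consider the odds

$$u_i=\exp f(\sigma N+i,\ \tau N-i),\qquad i=1,\dots,J.$$

They are distinct, because $f'(\sigma N+y,\tau N-y)$ has a constant nonzero sign on $0\le y\le J$ when $N$ is large.

Each $u_i$ is $\xi^{N^d}$ times a product of the numbers $e^{w_{ab}}$ with integer exponents $O_J(N^{d-1})$. Hence

$$h(1+u_i)=N^dh(\xi)+O_J(N^{d-1}),\qquad h(u_i/u_{i'})=O_J(N^{d-1}).$$

Apply Proposition 8 with $z=Z_n$ and $g=\mu=1$, taking every $D_j$ to be the set of all ratios of distinct $u_i$. It gives

$$h(Z_n)\ge(J-|S|)\,h(\xi)\,N^d-O_J(N^{d-1}).$$

Neither $S$ nor $\xi$ depends on $J$, and $J$ is arbitrary. So $h(Z_n)/N^d\to\infty$, and (4) forces $k>d$. □

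We can now state the main result.

**Proposition 10.** *Let $f$ be a dependent real polynomial of degree $d$, and let $0<p<1$. A $k$-variable MLN representing $\mathcal D(f,p)$ exists if and only if*

$$k\ge\max(3,\,d+1).$$

*When this holds, there is a quantifier-free representation whose only hard formulae are the order axioms. There is also a representation with quantifiers and no hard formulae. The auxiliary predicates of both have arity at most two.*

*Proof.* Necessity is Proposition 6 for $d=1$ and Proposition 9 for $d\ge2$.

For sufficiency, let $\mathcal M$ contain, for each nonzero $w_{ab}$, the formula

$$Q\wedge R(y_1)\wedge\dots\wedge R(y_a)\wedge\neg R(y_{a+1})\wedge\dots\wedge\neg R(y_{a+b})$$

with weight $w_{ab}$. This $d$-variable MLN has $P_{\mathcal M}(q\mid R)=\operatorname{sigmoid}(f(s,n-s))$. Proposition 2 gives the first representation, whose auxiliary predicates are $<$ and a unary copy of $Q$. Proposition 4 turns it into the second. □

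## 5 Beyond a Single Parent

With several parents, the number of logical variables also depends on the arithmetic of the weights.

Let $Q$ have parents $R_1(x),\dots,R_r(x)$, all of whose instances are independent, with a prior in $(0,1)$ for each predicate. The truth values of the parents divide the individuals into $m=2^r$ classes, of sizes $s_1,\dots,s_m$. Suppose that

$$P(q\mid R_1,\dots,R_r)=\operatorname{sigmoid}(w_0+w_1s_1+\dots+w_ms_m).\tag{6}$$

The **rank** $\rho$ of this model is the dimension over $\mathbb Q$ of the span of $w_1-w_m,\dots,w_{m-1}-w_m$. The child depends on its parents exactly when $\rho\ge1$.

**Proposition 11.** *If $\rho\ge1$, the least $k$ for which a $k$-variable MLN represents (6) is $\max(3,\rho+1)$. This number is attained by a quantifier-free MLN, and also by an MLN with no hard formulae.*

*Proof.* We begin with the upper bound. The additive group generated by the $w_i-w_m$ is free of rank $\rho$. Choose a basis $\theta_1,\dots,\theta_\rho$. Adding the same large integer to all coordinates, we can write

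$$w_i=w+\sum_lc_{il}\theta_l\qquad(1\le i\le m),$$

with $w$ real and the $c_{il}$ non-negative integers. Let $X_l$ consist of the pairs $(y,\kappa)$ with $1\le\kappa\le c_{il}$, where $i$ is the class of $y$. Then (6) has the form (1), with $\rho$ counts of width $1$. Propositions 3 and 4 give the two representations.

For the lower bound, take two classes with different weights and consider only assignments in which the other classes are empty. The proof of Proposition 6 then shows that $k\ge3$. It remains to show that $k\ge\rho+1$.

Put $a_i=e^{w_i}$. We first find a field $K$ containing the numbers in which some $a_{i_0}$, with $1\le i_0\le m$, has positive height. There are two cases.

- If $a_1,\dots,a_m$ are all algebraic, use Proposition 7. It leaves them unchanged and puts all the numbers in a number field. Some $a_{i_0}$ differs from $1$, and so has positive height.
- If some $a_{i_0}$ is transcendental, let $K$ be the field generated by the numbers. Extend $a_{i_0}$ to a transcendence basis, and let $K_0$ be generated by the rest of this basis. Then $K$ is a function field in one variable over $K_0$, and $h(a_{i_0})>0$.

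Number the classes so that $w_1-w_m,\dots,w_\rho-w_m$ are linearly independent over $\mathbb Q$. For a positive integer $L$, put $n=(L+\rho)N$. Start with $LN$ individuals in class $i_0$ and $\rho N$ in class $m$. For $y\in\{0,\dots,N-1\}^\rho$, move $y_l$ individuals from class $m$ to class $l$, for each $l\le\rho$. The resulting odds

$$u_y=e^{w_0}\,a_{i_0}^{LN}\,a_m^{\rho N}\prod_{l=1}^\rho(a_l/a_m)^{y_l}$$

are $N^\rho$ distinct numbers. We have $h(1+u_y)\ge LN\,h(a_{i_0})-CN$, with $C$ independent of $L$, $N$ and $y$. Fix $L$ so large that $h(1+u_y)\ge N$. We also have $h(1+u_y)=O(N)$.

For $2\le j\le N^\rho$, let $t$ be the largest integer with $t^\rho<j$, so that $2t\ge j^{1/\rho}$. Cut $[0,N)^\rho$ into $t^\rho$ equal cubes. Among any $j$ vectors $y$, two lie in the same cube. They differ by at most $L_j=2Nj^{-1/\rho}$ in every coordinate, and $L_j\geq2$. We can therefore take

$$D_j=\Big\{\prod_{l=1}^\rho(a_l/a_m)^{e_l}:\ e\in\mathbb Z^\rho,\ 0<\max_l|e_l|\le L_j\Big\}.$$

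This set has at most $(3L_j)^\rho$ elements, each different from $1$ and of height $O(L_j)$. So, for a constant $C'$,

$$\sum_{\delta\in D_j}(h(\delta)+3)\le C'N^{\rho+1}j^{-1-1/\rho}.$$

Fix $\mu$ with $C'\sum_{j>\mu}j^{-1-1/\rho}\le1/2$. Proposition 8, with $z=Z_n$ and $g=1$, gives

$$N^{\rho+1}\le\mu\big(h(Z_n)/g+O(N)\big)+\tfrac12N^{\rho+1}.\tag{7}$$

Hence $h(Z_n)$ is at least a positive constant times $N^{\rho+1}$ for large $N$. By (4), $k\ge\rho+1$. □

**Example 2.** Poole et al. [2012] model $happy(x)$ by $\operatorname{sigmoid}(w_0+w_1s_1+w_2s_2)$, where $s_1$ and $s_2$ are the numbers of kind and unkind friends of $x$. Give $friend(y,x)$ and $kind(y)$ independent priors in $(0,1)$. Let $\rho\ge1$ be the dimension over $\mathbb Q$ of the span of $w_1$ and $w_2$. This model needs exactly $\rho+2$ logical variables.

For each $x$ there are three classes of individuals: kind friends, unkind friends and non-friends, with weights $w_1$, $w_2$ and $0$. The construction in Proposition 11 applies with the extra argument $x$, and Proposition 3 gives $\rho+2$ variables.

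For the lower bound, use assignments in which $friend(y,x)$ does not depend on $x$. All $n$ instances of $happy$ then have the same odds $u$. The event that nobody is happy shows, as in (2), that $(1+u)^n$ divides $Z_n$. Thus (7) holds with $g=n$, and (4) gives $k\ge\rho+2$.

So the weights $w_1=1$, $w_2=-1$ need exactly three logical variables, while $w_1=1$, $w_2=-\sqrt2$ need exactly four.

## 6 Conclusion

The result of Poole et al. [2012] rules out one logical variable when there are no auxiliary predicates. For logistic aggregation we have located the exact boundary when auxiliary predicates are unrestricted.

- Two logical variables are never enough for a dependent logistic aggregator, whatever quantifiers, hard constraints and auxiliary predicates are used.
- Three are enough for a linear aggregator with a single parent, and every RLR network can be represented with some finite number.
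- No fixed number is enough for all RLR models. The number grows with the degree of the log-odds and, even for linear log-odds, with the rank of the weights.

Some questions remain open. Our constructions avoid either quantifiers or hard formulae, and we do not know whether both can be avoided at once. Proposition 6 does not cover two-variable logic with counting quantifiers. We also do not know the exact number of variables when there are several parents and the log-odds are nonlinear.

## References

Beame, P., Van den Broeck, G., Gribkoff, E., and Suciu, D. (2015). Symmetric weighted first-order model counting. In *Proc. ACM Symposium on Principles of Database Systems (PODS)*.

Blatter, C. and Specker, E. (1984). Recurrence relations for the number of labeled structures on a finite set. In *Logic and Machines: Decision Problems and Complexity*, LNCS 171. Springer.

Bombieri, E. and Gubler, W. (2006). *Heights in Diophantine Geometry*. Cambridge University Press.

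Buchman, D. and Poole, D. (2015). Representing aggregators in relational probabilistic models. In *Proc. Twenty-Ninth AAAI Conference on Artificial Intelligence*.

Hinton, G. E., Osindero, S., and Teh, Y.-W. (2006). A fast learning algorithm for deep belief nets. *Neural Computation*, 18: 1527–1554.

Kazemi, S. M., Buchman, D., Kersting, K., Natarajan, S., and Poole, D. (2014). Relational logistic regression. In *Proc. 14th International Conference on Principles of Knowledge Representation and Reasoning (KR)*.

Koponen, V. (2025). Domain size asymptotics for Markov logic networks. arXiv:2509.04192.

Lang, S. (1960). Integral points on curves. *Publications Mathématiques de l'IHÉS*, 6: 27–43.

Natarajan, S., Khot, T., Lowd, D., Kersting, K., Tadepalli, P., and Shavlik, J. (2010). Exploiting causal independence in Markov logic networks: Combining undirected and directed models. In *European Conference on Machine Learning (ECML)*.

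Poole, D., Buchman, D., Natarajan, S., and Kersting, K. (2012). Aggregation and population growth: The relational logistic regression and Markov logic cases. In *UAI Workshop on Statistical Relational AI*.

Richardson, M. and Domingos, P. (2006). Markov logic networks. *Machine Learning*, 62: 107–136.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Van den Broeck, G. (2011). On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *Advances in Neural Information Processing Systems 24*.

Van den Broeck, G., Meert, W., and Darwiche, A. (2014). Skolemization for weighted first-order model counting. In *Proc. 14th International Conference on Principles of Knowledge Representation and Reasoning (KR)*.
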